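\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\setlist{topsep=3pt,itemsep=2pt,parsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bcost}{\mathcal{B}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cat}{\mathbin{\|}}
\newcommand{\Kall}{K_{\mathrm{all}}}

\title{Faster Linear Stencil Computations on Arbitrarily\\ Moving Intervals and Orthoconvex Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

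\begin{abstract}
A linear stencil that is uniform in space can be advanced many timesteps at once
by a Fast Fourier Transform. Gregory~\cite{gregory} applied this to a three-point
stencil on an interval whose endpoints jump arbitrarily, with boundary values
supplied by an oracle. His bounds for the final slice are
$O((\bcost+N)\log T\log(N+\bcost))$ work and $O(T\log T\log(N+\bcost))$ span,
where $N$ is the initial width, $T$ the number of steps, and $\bcost$ is $T$ plus
the distance the endpoints travel.

We solve the same problem at a cost that does not depend on the motion, querying
the oracle after the trajectory has been seen. If the final slice has $n$ cells,
the work is $O((n+T)\log T\log(n+T)/\log(2+n/T))$. The span is $O(T+\log n)$,
which is optimal for a trajectory revealed step by step. One always has
$n+T\le\bcost+N$, and the gap can be arbitrarily large.

The quantity that replaces distance is the number $K$ of initial and boundary
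values on which the output depends, all of which must in general be read. In any
fixed dimension $d$, for a stencil of radius one and regions that meet every
axis-parallel line in an interval, $O((K+T)\log^2T)$ work suffices. If values
next to the boundary must be reported at every step and may steer it, then
$O((K+T)\log^{d+2}T)$ work suffices, with those values counted as output.

Some condition on the shape is needed unless the matrix multiplication exponent
$\omega$ is $2$. With two intervals per slice there are trajectories with
$K=O(T)$ on which every arithmetic circuit has size $\Omega(T^{\omega/2})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a \emph{stencil computation} each cell of a grid is repeatedly replaced by a
function of the cells around it. If that function is linear and the same at every
cell, then a run of consecutive steps amounts to one convolution, called a
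\emph{superstep}. A Fast Fourier Transform evaluates it in nearly linear work,
without producing the slices in between~\cite{ahmad2021,ahmad2023}.

\paragraph{The difficulty.}
A superstep is valid only for cells whose dependency cones avoid the boundary, so
the closer a cell is to the boundary, the shorter its supersteps must be. A
schedule that keeps these short supersteps up to date pays for every cell the
boundary sweeps, although most of those cells may have no influence on the answer.
In two or more dimensions there is a second obstacle. The swept set is no longer
covered by a few intervals, so the short supersteps must be counted in some other
way.

\paragraph{The setting.}
We start from the problem of~\cite[Definition~3.4]{gregory}. At each time
$t=0,\dots,T$ the computed region is an interval $I(t)=[a_t,b_t)$. The intervals
are unrelated to one another and are revealed in order. A linear three-point
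stencil, whose coefficients may depend on $t$, defines every cell whose neighbours
lay in the previous interval. An oracle supplies the other cells, and the output is
the slice at time $T$. We also treat higher dimensions, and a \emph{feedback}
version in which values next to the boundary must be reported before the next
region is revealed.

\paragraph{The parameter.}
Put $N=|I(0)|$ and $n=|I(T)|$. The bounds of~\cite{gregory} are in terms of
\[
  \bcost=T+\sum_{t=1}^{T}\bigl(|a_t-a_{t-1}|+|b_t-b_{t-1}|\bigr).
\]
We use instead the number $K$ of initial and boundary values on which the output
depends. Traced backward in time, the set of cells that matter gains at most two
cells per step, and loses one for each boundary value it absorbs. For the final
slice this gives
\begin{equation}
  \label{eq:K}
  K\le n+2T,
\end{equation}
however far the endpoints travel.

\subsection{Prior work and what it assumes}
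\label{sec:prior}

Ahmad et al.~\cite{ahmad2021,ahmad2023} treat a fixed $d$-dimensional cube of $N$
cells with work quasilinear in $N+TN^{1-1/d}$. Particular nonlinear free-boundary
problems from option pricing are accelerated in~\cite{ahmad2024}. Bentley et
al.~\cite{bentley} allow the coefficients and the regions to change with time,
provided that a boundary moves by at most one stencil radius per step.

The closest work is Gregory's~\cite{gregory}, which removes the speed limit for a
single interval. His Theorems~6.8 and~6.9 give
\begin{equation}
  \label{eq:prior}
  O\bigl((\bcost+N)\log T\log(N+\bcost)\bigr)\ \text{work},\qquad
  O\bigl(T\log T\log(N+\bcost)\bigr)\ \text{span}.
\end{equation}
He notes that $\bcost$ is not a lower bound on the work, and leaves open whether
the online span can be reduced and whether the result extends to $d\ge2$.

\subsection{Results}
\label{sec:results}

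\begin{table}[t]
\centering
\small
\begin{tabular}{@{}lcc@{}}
\toprule
& Work & Span\\
\midrule
Bentley et al.~\cite{bentley} & $O(N\log N\log T)$ & $O(T\log N\log\log N)$\\[2pt]
Gregory~\cite{gregory} & $O((\bcost+N)\log T\log(N+\bcost))$ & $O(T\log T\log(N+\bcost))$\\[2pt]
This paper & $O\bigl((n+T)\log T\,\frac{\log(n+T)}{\log(2+n/T)}\bigr)$ & $O(T+\log n)$\\[2pt]
This paper, with feedback & $O((\bcost+N)\log^2T)$ & $O(T\log\mu\,\log\min(\mu,T))$\\
\bottomrule
\end{tabular}
\caption{A three-point stencil on one interval; $\mu=2+(N+\bcost)/T$. The first
row is as specialized in~\cite{gregory}, and requires $T=O(N)$ and endpoints of
speed at most one. The other rows allow any motion.}
\label{tab:compare}
\end{table}

Throughout, the stencil is linear, uniform in space and of radius one.

\begin{enumerate}[label=(\roman*)]
\item \textbf{Work independent of the motion} (Theorem~\ref{thm:one}). On one
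  interval the final slice costs the work in the third row of
  Table~\ref{tab:compare}. This is always $O((n+T)\log^2T)$, and is $O(n\log T)$
  when $n\ge T^{1+\varepsilon}$ for a fixed $\varepsilon>0$. It is smaller
  than~\eqref{eq:prior} by a factor $\Omega(\log(2+(N+\bcost)/T))$ on every
  trajectory, and by a factor $\Theta(T)$ on some whose slices all have
  $\Theta(T)$ cells.
\item \textbf{Optimal online span} (Theorem~\ref{thm:one}). The same algorithm has
  span $O(T+\log n)$.
\item \textbf{Every fixed dimension} (Theorem~\ref{thm:dim}). On orthoconvex
  regions given by membership tests, the final slice costs $O((K+T)\log^2T)$
  work. On each trajectory $K$ oracle calls are necessary. If the regions are
  convex and the last fits in a cube of side $\ell$, then $K\le(\ell+2T)^d$.
\item \textbf{Boundaries steered by the solution} (Theorem~\ref{thm:feedback}). On
  the same regions the feedback problem costs $O((K+T)\log^{d+2}T)$ work. On one
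  interval it can also be solved within the last row of Table~\ref{tab:compare},
  which is never worse than~\eqref{eq:prior}.
\item \textbf{A lower bound for two intervals} (Theorem~\ref{thm:two}). If one cell
  may be missing from each slice, arithmetic circuits need
  $\Omega(T^{\omega/2})$ operations although $K=O(T)$.
\end{enumerate}

\paragraph{Scope.}
We count exact arithmetic operations. The oracle may be asked for a boundary value
at any time after its step is revealed; Remark~\ref{rem:expire} gives the cost in
one dimension if values expire instead. When $N+\bcost=O(T)$ our work bound has
the same order as~\eqref{eq:prior}, and the gain is a factor $\log^2T$ in span. We
do not consider span for trajectories known in advance.

\paragraph{Roadmap.}
Section~\ref{sec:related} credits the techniques we build on, and
Section~\ref{sec:model} defines the problems and bounds $K$.
Section~\ref{sec:algorithm} describes a recursion for one interval and a tile
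schedule for any dimension. Section~\ref{sec:correctness} shows that they are
exact, and Section~\ref{sec:accounting} bounds their cost.
Section~\ref{sec:necessity} proves the lower bound for two intervals, and
Section~\ref{sec:discussion} discusses the remaining logarithms.

\section{Related work}
\label{sec:related}

\paragraph{Decompositions of spacetime.}
Recursive trapezoids were used for locality by Frigo and Strumpen~\cite{frigo} and
combined with the FFT in~\cite{ahmad2021}. The binary case of our
Algorithm~\ref{alg:arm} is a recursion of this kind, also known as folklore for
counting lattice paths under a staircase. Our tiles form a decomposition in the
manner of Whitney~\cite{whitney}, and are a cube-by-cube version of the cursors
and shells of~\cite{gregory}. The proof of~\eqref{eq:K} resembles the telescoping
in~\cite[Theorem~3.7]{gregory}, but runs backward in time on the cells that
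matter. The product tree of composed operators is from~\cite{bentley}.

\paragraph{Online multiplication.}
Cutting a convolution into dyadic squares, so that no operand is read before it is
needed, goes back to Fischer and Stockmeyer~\cite{fs}. Van der Hoeven~\cite{vdh}
reduced the logarithmic overhead by using many blocks per level. We use the first
idea for feedback and a form of the second for one interval.

\paragraph{Algebraic complexity.}
The example in~\cite[Section~7]{gregory} uses $\sqrt T$ intervals and concerns the
cost of that paper's schedule. Our lower bound uses two intervals and applies to
all circuits. It relies on Strassen's truncation argument~\cite{strassen} and
Bini's theorem on border rank~\cite{bini}.

\section{Model and cost}
\label{sec:model}

\subsection{Regions and trajectories}

Fix $d\ge1$ and assume $T\ge2$. Logarithms are to base two, and distances, in space
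or in spacetime, are in the maximum norm. Write $jQ=\{-j,\dots,j\}^d$ and $Q=1Q$.
Let $\nu(t)$ be the exponent of $2$ in $t$.

\begin{definition}[Region and trajectory]
A \emph{region} is a finite subset of $\Z^d$ that is \emph{orthoconvex}: on every
axis-parallel line its cells are consecutive. A \emph{trajectory} is a sequence of
nonempty regions $I(0),\dots,I(T)$, and $I(t)=\emptyset$ for all other $t$. Its
\emph{domain} is the set of points $\dom=\{(x,t):x\in I(t)\}$. A region is
presented by its endpoints if $d=1$, and by a unit-cost membership test if $d\ge2$.
\end{definition}

\begin{lemma}[Corners and exteriors]
\label{lem:ortho}
Let $I$ be a region.
\begin{enumerate}[label=(\alph*)]
\item An axis-parallel box lies in $I$ if and only if its corners do.
\item If $y\notin I$, then at least $(r+1)^d$ cells of $y+rQ$ lie outside $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fill in the box one coordinate at a time. (b) From any cell outside $I$, one
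of the two rays parallel to a given axis misses $I$. Start with $\{y\}$, and for
$j=1,\dots,d$ replace every cell by the first $r+1$ cells of such a ray along axis
$j$. The rays used at stage $j$ are disjoint, since their starting cells differ in
an earlier coordinate.
\end{proof}

\subsection{The update, the oracle, and the requests}

\begin{definition}[Interior points and inputs]
A point $(x,t)\in\dom$ is \emph{interior} if $x+Q\subseteq I(t-1)$. Its
\emph{parents} are then the points $(x+e,t-1)$ with $e\in Q$, and its value is
\[
  u_t(x)=\sum_{e\in Q}c_{t,e}\,u_{t-1}(x+e).
\]
Every other point of $\dom$, including each point at time $0$, is an
\emph{input}. An oracle returns its value at unit cost.
\end{definition}

\begin{definition}[The two problems]
Steps are revealed in order. Revealing step $t$ takes unit time, and makes $I(t)$,
the $c_{t,e}$ and the inputs at time $t$ available from then on.

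In the \emph{final-slice problem} the cells of $I(T)$ are listed and their values
requested. In the \emph{feedback problem} a list of distinct cells of $I(t)$ is
requested at every step $t$. For $t<T$ each must be within a fixed integer distance
$\rho\ge1$ of a cell outside $I(t)$. Their values must be returned before step
$t+1$ is revealed, and later steps may depend on them in any way.
\end{definition}

Feedback covers Neumann and Robin conditions, as well as boundaries whose motion is
decided by nearby values. Implied constants depend only on $d$ and $\rho$.

\subsection{Cost model and the superstep primitive}

Values lie in a commutative ring that supports the radix-two FFT, such as $\C$.
Work and span are those of the binary-forking model with
test-and-set~\cite{blelloch}. Ring and index operations have unit cost. The tile
schedule also uses initially blank tables, addressed at unit cost by tuples of
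integers.

In this model a network of $m$ gates with depth $D$, bounded fan-in and fan-out,
and wiring computable in constant time takes $O(m)$ work and $O(D+\log m)$ span.
One forks a thread for each source and lets every gate be run by the last of its
predecessors to finish, which a constant number of test-and-set bits detects. This
applies to step-by-step simulation of a stencil. It also applies to the
FFT~\cite{cooley}, so a convolution of length $m\ge2$ takes $O(m\log m)$ work and
$O(\log m)$ span, as in~\cite{gregory}. After padding and flattening, the same
bounds hold for $d$-dimensional arrays that fit in a common box of volume $m$.

The \emph{kernel} $G_{s,f}$ of a time window $(s,f]$ is the coefficient array of
$\prod_{s<t\le f}\sum_{e\in Q}c_{t,e}z^e$. A superstep evaluates
$\sum_eG_{s,f}(e)\,u_s(x+e)$ for all $x$ in a box, by one convolution.

\subsection{Why the inputs in the past are the right charge}

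\begin{definition}[Past]
A set $A\subseteq\dom$ is \emph{closed} if it contains the parents of all its
interior points. We write $K(A)$ for the number of inputs in $A$. The \emph{past}
of a set of points is the smallest closed set containing it. Let $K$ be the number
of inputs in the past of the requested points, and let $\Kall=K(\dom)$.
\end{definition}

If every coefficient is $1\in\C$, then each requested value is a combination, with
positive weights, of all the inputs in its past. So for every trajectory and every
set of requests, a correct algorithm needs $K$ oracle calls. It must also receive
$T$ steps. \emph{Thus $\Omega(K+T)$ work is necessary on each trajectory.}

For the final slice we have $n\le K$, because following a cell straight back in
time leads to an input. For $d=1$ we have $\Kall\le N+2\bcost$, because step $t$
creates at most $2+|a_t-a_{t-1}|+|b_t-b_{t-1}|$ inputs.

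\begin{proposition}[Motion does not enlarge the past]
\label{prop:convex}
Suppose each $I(t)$ is the set of lattice points of a convex set, and $I(T)$ lies
in a cube with $\ell$ cells per side. Then in the final-slice problem
$K\le(\ell+2T)^d$.
\end{proposition}

\begin{proof}
Write $\#P$ for the number of lattice points in $P$. The cells interior at time $t$
are the lattice points of an intersection of convex sets, so they are exactly the
lattice points of their convex hull $F_t$. Let $P_T$ be the convex hull of $I(T)$,
and put $P_{t-1}=(P_t\cap F_t)+[-1,1]^d$. By downward induction $P_t$ contains the
cells of the past at time $t$. For $t\ge1$ the inputs among them lie outside
$F_t$. Hence
\[
  K\le\#P_0+\sum_{t=1}^T\bigl(\#P_t-\#(P_t\cap F_t)\bigr)
   =\#P_T+\sum_{t=1}^T\bigl(\#P_{t-1}-\#(P_t\cap F_t)\bigr).
\]
Adding the segment $[-1,1]$ along one axis to a compact convex set gains exactly
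two lattice points on each lattice line in that direction that meets the set, and
no others. This gain is monotone under inclusion. Applying it to each axis in turn
shows that the gain from adding $[-1,1]^d$ is monotone too.

Let $\Gamma_T$ be the convex hull of the given cube, and put
$\Gamma_{t-1}=\Gamma_t+[-1,1]^d$. Then $P_t\subseteq\Gamma_t$, so the $t$-th term
of the last sum is at most $\#\Gamma_{t-1}-\#\Gamma_t$. Therefore
$K\le\#\Gamma_0=(\ell+2T)^d$.
\end{proof}

The bound is the number of initial values the cube would depend on if there were
no boundary at all. For $d=1$ it is~\eqref{eq:K}.

\section{The algorithms}
\label{sec:algorithm}

\subsection{Pruning an interval trajectory}

Let $d=1$, and record the trajectory as it arrives. Put
\[
  m=\min(n,T^2),\qquad k=2+\lfloor m/T\rfloor,\qquad \lambda=\lceil\log T\rceil .
\]
Cut $I(T)$ into $\lceil n/m\rceil$ intervals of at most $m$ cells. They are solved
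independently and in parallel, so fix one of them and call it $R_T$. Going
backward, let
\[
  E_t=R_t\cap[a_{t-1}+1,\ b_{t-1}-1),\qquad R_{t-1}=E_t+Q .
\]
Stop on reaching a time $t_0$ that is $0$ or has $E_{t_0}$ empty. Then $R_t$ is the
slice at time $t$ of the past of $R_T$, its interior cells are $E_t$, and $R_{t_0}$
consists of inputs. Since $|R_{t-1}|=|E_t|+2$, every $R_t$ has at most $m+2T$
cells, and together they contain at most $m+2T$ inputs.

Let $v_t$ be the list of values on $R_t$, and let $\alpha_t$ and $\beta_t$ be its
parts to the left and right of $E_t$. For a list $w$ with $|w|\ge2(f-s)$, let
$\Phi_{s,f}(w)$ be the list of length $|w|-2(f-s)$ obtained by applying $G_{s,f}$
at every position where it fits. Writing $\cat$ for concatenation,
\begin{equation}
  \label{eq:step}
  v_t=\alpha_t\cat\Phi_{t-1,t}(v_{t-1})\cat\beta_t\qquad(t_0<t\le T).
\end{equation}

\subsection{Advancing the two arms}

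When $|v_s|\ge2(f-s)$, Lemma~\ref{lem:arms} will show that
\begin{equation}
  \label{eq:arms}
  v_f=\alpha_{s,f}\cat\Phi_{s,f}(v_s)\cat\beta_{s,f},
  \qquad |\alpha_{s,f}|=\sum_{s<t\le f}|\alpha_t| ,
\end{equation}
for two lists $\alpha_{s,f}$ and $\beta_{s,f}$, the \emph{arms}. Divide $(t_0,T]$
into \emph{ticks} of $\lambda$ steps, the last possibly shorter.
Algorithm~\ref{alg:arm} computes the left arm of a window of whole ticks, and its
mirror image computes the right arm.

\begin{algorithm}[t]
\caption{$\textsc{Arm}(s,f,w)$: return the left arm $\alpha_{s,f}$}
\label{alg:arm}
\begin{algorithmic}[1]
\Require $(s,f]$ consists of $q\ge1$ ticks; $w$ is the first $2(f-s)$ entries of $v_s$
\If{$q=1$}
  \State \textbf{for} $t=s+1,\dots,f$ \textbf{do} $w\gets\alpha_t\cat\Phi_{t-1,t}(w)$
    \Comment{run as one network}
  \State \Return $w$
\EndIf
\State $k'\gets\min(k,q)$; share the ticks as evenly as possible among windows
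  $s=s_0<\dots<s_{k'}=f$
\For{$j=1,\dots,k'$}
  \State $w'\gets$ the first $2(s_j-s_{j-1})$ entries of $w$
  \State $z\gets\textsc{Arm}(s_{j-1},s_j,w')\cat\Phi_{s_{j-1},s_j}(w)$
  \State $y_j\gets\Phi_{s_j,f}(z)$
  \State $w\gets$ the first $2(f-s_j)$ entries of $z$
\EndFor
\State \Return $y_{k'}\cat\cdots\cat y_1$
\end{algorithmic}
\end{algorithm}

The main loop reads $v_{t_0}$ from the oracle and moves forward. Holding $v_s$, it
takes the longest window $(s,f]$ of whole ticks with $2(f-s)\le|v_s|$, and obtains
$v_f$ from~\eqref{eq:arms}. If not even one tick fits, it advances one tick
by~\eqref{eq:step}, run as one network.

The branching factor $k$ is matched to the number of inputs per step. A wide output
thus gives a shallow recursion, which is the source of the denominator
$\log(2+n/T)$.

\subsection{The tile schedule}

Now let $d$ be arbitrary.

\begin{definition}[Blocks and tiles]
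Let $r$ be a power of two. A \emph{block} of side $r$ is a set $J\times\{t\}$,
written $(J,t)$, where $t\le T$ is a positive multiple of $r$ and $J$ is a
translate of $\{0,\dots,r-1\}^d$ by a vector in $r\Z^d$. Its \emph{base} is
$(J+rQ)\times\{t-r\}$. It is \emph{clear} if
\[
  J+jQ\subseteq I(t-j)\qquad\text{for }0\le j\le r .
\]
A \emph{tile} is a clear block contained in no larger clear block. It is
\emph{full} if $t/r$ is odd, and \emph{stopped} if $t/r$ is even.
\end{definition}

A block inside a clear block is clear, and a block of side one is clear exactly
when its point is interior. So the tiles partition the interior points. The tiles
at time $t$ depend only on $I(0),\dots,I(t)$.

We locate the tile of a point by climbing through the blocks of side $1,2,4,\dots$
that contain it. By Lemma~\ref{lem:ortho}(a), testing a block of side $r$ takes
$O(r)$ membership tests. Results are stored, so no block is tested twice.
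Algorithm~\ref{alg:tiles} solves the final-slice problem with these tiles.

\begin{algorithm}[t]
\caption{The final slice in dimension $d$}
\label{alg:tiles}
\begin{algorithmic}[1]
\State mark every point of the final slice
\For{$t=T,\dots,1$}
  \State locate the tiles of the marked interior points at time $t$, and call them \emph{active}
  \ForAll{active tiles at time $t$, with side $r$ and marked cells $X$}
    \State mark $(X+rQ)\times\{t-r\}$
  \EndFor
\EndFor
\For{$t=1,\dots,T$}
  \ForAll{active tiles at time $t$, with side $r$ and marked cells $X$}
    \State fill the base with stored or oracle values on $X+rQ$, and with zeros elsewhere
    \State apply one superstep, and store the results on $X$
  \EndFor
\EndFor
\State \Return the final slice, reading its inputs from the oracle
\end{algorithmic}
\end{algorithm}

\subsection{Answering requests as they arrive}

With feedback we evaluate on demand. A demand for an input goes to the oracle, and
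a demand for a stored value is a lookup. A demand for any other point $(x,t)$
locates its tile $(J,t)$, of side $r$, and proceeds in one of two ways.

The \emph{whole-tile method} demands the entire base, applies one superstep, and
stores all the values on $J$. It may read inputs on which no request depends.

The \emph{piecewise method} avoids this. For each factor $J_i$ of $J$, partition
$\{(\xi,\eta):\xi\in J_i,\ |\xi-\eta|\le r\}$ into its maximal aligned dyadic
squares. A product of one square from each coordinate is a \emph{piece}
$X\times Y$, where $X$ and $Y$ are boxes of the same shape. For each $x\in J$, the
boxes $Y$ of the pieces with $x\in X$ partition $x+rQ$. To evaluate a piece, demand
$Y\times\{t-r\}$, and compute and store by one convolution the partial sums
\[
  \sum_{y\in Y}G_{t-r,t}(y-x')\,u_{t-r}(y)\qquad(x'\in X).
\]
A demand for $(x,t)$ evaluates those of its pieces not yet evaluated, adds their
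partial sums at $x$, and stores the result.

\begin{lemma}[Few pieces per cell]
\label{lem:pieces}
Each $x\in J$ lies in the box $X$ of $O(\log^d 2r)$ pieces.
\end{lemma}

\begin{proof}
If a maximal square has side $\sigma<r$, the dyadic square of side $2\sigma$
around it contains a pair with $|\xi-\eta|>r$. So all its own pairs satisfy
$r-4\sigma\le|\xi-\eta|\le r$, and this holds trivially if $\sigma=r$. A given
$\xi$ therefore meets $O(1)$ squares of each side. Take the product over the
coordinates.
\end{proof}

\subsection{Composed operators}
\label{sec:kernels}

For $d=1$ we build the kernels of all dyadic windows in a product
tree~\cite{bentley}, with $O(T\log^2T)$ work and $O(\log^2T)$ span. With feedback,
the nodes ending at $t$ are built at step $t$, in span $O((\nu(t)+1)^2)$. Any
window of length $h$ is a disjoint union of dyadic windows, at most two of each
length. Multiplying their kernels from shortest to longest gives its kernel with
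$O(h\log2h)$ work and $O(\log^2 2h)$ span.

For $d\ge2$ the whole tree would be too expensive on thin regions. Instead each
tile that is used builds the tree of its own window. For side $r=2^i$ this costs
$\sum_{j\le i}2^{i-j}\,O(2^{jd}(j+1))=O(r^d\log2r)$ work.

\subsection{A worked example}

Let $T=4$ and $M\ge1$. Take $I(t)=[0,4)$ for even $t$ and $I(t)=[-M,4+M)$ for odd
$t$. Pruning gives the following.

\begin{center}
\begin{tabular}{@{}ccccc@{}}
\toprule
$t$ & $I(t)$ & $R_t$ & $E_t$ & inputs in $R_t$\\
\midrule
4 & $[0,4)$ & $[0,4)$ & $[0,4)$ & 0\\
3 & $[-M,4+M)$ & $[-1,5)$ & $[1,3)$ & 4\\
2 & $[0,4)$ & $[0,4)$ & $[0,4)$ & 0\\
1 & $[-M,4+M)$ & $[-1,5)$ & $[1,3)$ & 4\\
0 & $[0,4)$ & $[0,4)$ & & 4\\
\bottomrule
\end{tabular}
\end{center}

So $K=12=n+2T$ for every $M$, while $\bcost=4+8M$. The same pattern over $T$ steps
with $N=M=T$ has $\bcost=\Theta(T^2)$. There~\eqref{eq:prior} gives
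$O(T^2\log^2T)$ work, and our bound is $O(T\log^2T)$.

\section{Correctness}
\label{sec:correctness}

\begin{lemma}[Splitting an arm]
\label{lem:arms}
Suppose $|v_s|\ge2(f-s)$. Then~\eqref{eq:arms} holds. Moreover, let $w$ be the
first $2(f-s)$ entries of $v_s$, let $s\le t\le f$, and put
$z=\alpha_{s,t}\cat\Phi_{s,t}(w)$. Then $z$ is a prefix of $v_t$ of length
$|\alpha_{s,t}|+2(f-t)$, and
\[
  \alpha_{s,f}=\alpha_{t,f}\cat\Phi_{t,f}(z).
\]
\end{lemma}

\begin{proof}
The maps $\Phi$ compose over consecutive windows. Also, if $w'$ occurs in $v$ at
some offset, then $\Phi(w')$ occurs in $\Phi(v)$ at the same offset.
By~\eqref{eq:step} and induction on $f$, the list $\Phi_{s,f}(v_s)$ therefore
occurs in $v_f$ at offset $\sum_{s<t\le f}|\alpha_t|$. This is~\eqref{eq:arms}.

The list $\Phi_{s,t}(w)$ is the prefix of $\Phi_{s,t}(v_s)$ of length $2(f-t)$,
which gives the claim about $z$. In particular $|v_t|\ge2(f-t)$,
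so~\eqref{eq:arms} applies to $(t,f]$ and shows that
$\alpha_{t,f}\cat\Phi_{t,f}(z)$ is a prefix of $v_f$. Its length is
$|\alpha_{t,f}|+|\alpha_{s,t}|=|\alpha_{s,f}|$.
\end{proof}

\begin{lemma}[The cone under a tile]
\label{lem:cone}
Let $(x,t)$ lie in a tile of side $r$. Then its past contains
$(x+rQ)\times\{t-r\}$, and $u_t(x)=\sum_{e\in rQ}G_{t-r,t}(e)\,u_{t-r}(x+e)$.
\end{lemma}

\begin{proof}
Since the tile is clear, every point of $(x+jQ)\times\{t-j\}$ is interior for
$j<r$. Expand the recurrence $r$ times.
\end{proof}

\begin{theorem}[Exactness]
\label{thm:exact}
Every algorithm of Section~\ref{sec:algorithm} returns the values defined by the
recurrence. The points marked by Algorithm~\ref{alg:tiles}, and those demanded by
the piecewise method, lie in the past of the requests.
\end{theorem}

\begin{proof}
In the base case of Algorithm~\ref{alg:arm}, after step $t$ the list $w$ is the
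prefix of $v_t$ of length $|\alpha_{s,t}|+2(f-t)$. So it ends as $\alpha_{s,f}$. In
the recursive case, Lemma~\ref{lem:arms} and induction show that after iteration
$j$ the list $w$ is the first $2(f-s_j)$ entries of $v_{s_j}$, and
$\alpha_{s,f}=\alpha_{s_j,f}\cat y_j\cat\cdots\cat y_1$. For $j=k'$ the first part
is empty. The main loop is then correct by~\eqref{eq:step} and~\eqref{eq:arms}.

In Algorithm~\ref{alg:tiles}, all marks at time $t$ are placed before time $t$ is
processed. By Lemma~\ref{lem:cone} the values on $X$ depend only on the values on
$X+rQ$. These are marked, hence correct by induction on time, and the zeros have no
effect. The same lemma and induction apply to both on-demand methods. Finally, in
Algorithm~\ref{alg:tiles} and in the piecewise method, a point $(x,t)$ causes only
points of $(x+rQ)\times\{t-r\}$ to be marked or demanded. These lie in its past.
\end{proof}

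\section{The accounting}
\label{sec:accounting}

After pruning, the recursion for one interval can be analysed directly. The tile
schedule needs a geometric argument in three steps. A closed set has surface area
at most proportional to its number of inputs. A tile of side $r$ that we use is
within $O(r)$ of the exterior of the domain. Since it also stands on a solid cube
of the past, there must be $\Omega(r^d)$ surface nearby, and we charge the tile to
that surface.

\subsection{A closed set has small surface}

Join $(x,t)$ to $(x+e,t+1)$ by an \emph{edge}, for all $(x,t)\in\Z^{d+1}$ and
$e\in Q$. An edge is \emph{cut} by $A$ if exactly one of its ends lies in $A$.

\begin{lemma}[Surface]
\label{lem:surface}
A closed set $A$ cuts at most $2\cdot3^dK(A)$ edges.
\end{lemma}

\begin{proof}
Fix $e\in Q$, and split $A$ into maximal runs of consecutive points in direction
$(e,1)$. The earliest point of a run is an input, since otherwise one of its
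parents would extend the run. So there are at most $K(A)$ runs, and each accounts
for two cut edges in this direction.
\end{proof}

\subsection{The tiles we use are near the exterior}

One tile \emph{feeds} another if it meets the base of the other. The
\emph{eligible} tiles are the smallest family that includes the stopped tiles, the
tiles containing a requested point, and every tile that feeds an eligible tile. All
tiles that our algorithms use are eligible.

\begin{lemma}[Tile locality]
\label{lem:near}
Put $\kappa=6+\rho$. Every point of an eligible tile of side $r$ is within
$\kappa r$ of a point outside $\dom$.
\end{lemma}

\begin{proof}
We use downward induction on the time $t$ of the tile. If the tile is stopped, it
lies in a block $(J',t)$ of side $2r$ that is not clear. So for some $j\le2r$ a
cell of $J'+jQ$ is missing from $I(t-j)$, which gives a point outside $\dom$ within
$4r$. If the tile contains a requested point, the distance is at most $r+\rho$.
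This includes $t=T$, since $I(T+1)$ is empty.

Otherwise the tile is full and feeds an eligible tile of some side $r'$ at time
$t+r'$. Each point of the first tile is within $r+r'$ of some point of the second.
Since $r'$ divides $t$ and $t/r$ is odd, we have $r'\le r$. If $r'=r$, then
$(t+r)/r$ is even, so the second tile is stopped and the distance is at most
$2r+4r$. If $r'\le r/2$, induction bounds the distance by
$r+r'+\kappa r'\le(3+\kappa)r/2\le\kappa r$.
\end{proof}

\subsection{Charging}

\begin{theorem}[Tile count]
\label{thm:count}
For every closed set $A$ and every $r$, the number of eligible tiles of side $r$
that meet $A$ is $O(K(A)/r^d)$.
\end{theorem}

\begin{proof}
Let $(x,t)\in A$ lie in such a tile. Lemma~\ref{lem:near} gives a point
$(y,s)\notin\dom$ within $\kappa r$ of it. By Lemma~\ref{lem:ortho}(b) there are at
least $r^d$ vectors $v\in rQ$ with $(y+v,s)\notin\dom$. For each of them,
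$(x+v,t-r)\in A$ by Lemma~\ref{lem:cone}.

Put $\tau=t+2\kappa r$. Take a path of edges that runs straight forward in time
from $(x,t-r)$ to $(x,\tau)$, and then backward in time to $(y,s)$, moving
monotonically in each coordinate. The second part exists because
$\tau-s\ge\kappa r\ge|x-y|$. For each $v$ above, the translate of this path by
$(v,0)$ starts in $A$ and ends outside it, so it contains a cut edge.

The path has at most two edges between any two consecutive times. Hence a given
edge lies on at most two of the translates. It follows that at least $r^d/2$ cut
edges lie within $(2\kappa+1)r$ of $(x,t)$. Any edge is this close to only $O(1)$
blocks of side $r$, because those blocks are spaced $r$ apart in space and in time.
Now apply Lemma~\ref{lem:surface}.
\end{proof}

The span bounds use the following two sums.

\begin{lemma}[Averaging]
\label{lem:avg}
We have $\sum_{t=1}^T(\nu(t)+1)^2=O(T)$. If $\mu\ge2$ and $g_1,\dots,g_T\ge0$ have
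sum $O(\mu T)$, then $\log(2+g_t)\le\log\mu+\eta_t$ for numbers $\eta_t\ge1$ with
$\sum_t\eta_t^2=O(T)$.
\end{lemma}

\begin{proof}
At most $T/2^j$ times have $\nu(t)=j$, which gives the first claim. For the second,
take $\eta_t=\log(2+g_t/\mu)$, whose square is $O(1+g_t/\mu)$.
\end{proof}

\subsection{Work and span}

\begin{theorem}[One interval]
\label{thm:one}
For $d=1$ and every trajectory, the final-slice problem can be solved with
\[
  O\!\left((n+T)\,\log T\;\frac{\log(n+T)}{\log(2+n/T)}\right)\ \text{work}
  \qquad\text{and}\qquad O(T+\log n)\ \text{span},
\]
where $n=|I(T)|$. Every algorithm for this problem has span $\Omega(T+\log n)$.
\end{theorem}

\begin{proof}
Consider one of the $\lceil n/m\rceil$ parts of $I(T)$. All its lists have length
at most $m+2T=O(T^2)$, so the logarithm of any length is $O(\log T)$. For a window,
write $h$ for its length and $p$ for the number of inputs in the sets $R_t$ over
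that window. Over disjoint windows the values of $h$ sum to at most $T$, and those
of $p$ to at most $m+2T$.

\emph{Work.} Pruning costs $O(T)$. A tick that is simulated step by step has lists
of length at most $2\lambda+p$, so it costs $O(\lambda(\lambda+p))$. Each tick is
simulated at most twice, for a total of $O((m+T)\log T)$.

Apart from its arms, a use of~\eqref{eq:arms} in the main loop costs
$O(|v_s|\log T+p)$. Unless the window is the last, its maximality gives
$|v_s|<2(h+\lambda)\le4h$. These costs also total $O((m+T)\log T)$.

In a recursive case of Algorithm~\ref{alg:arm}, iteration $j$ builds two kernels of
length $O(h)$. It applies them to lists of length at most $2h+p_j$, where $p_j$
counts the inputs of the $j$-th subwindow. Excluding its children, the call
therefore costs $O((kh+p)\log T)$. The calls for left arms at a given depth have
disjoint windows, and so do those for right arms. Since $kT\le m+2T$, each depth
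costs $O((m+T)\log T)$, and there are at most $\lceil\log_kT\rceil$ such depths.
The total is
\[
  O\bigl((m+T)\log T\,(1+\log T/\log k)\bigr).
\]
This absorbs the $O(T\log^2T)$ for the product tree, because
$m+T\ge(k-1)T\ge T\log k$.

If $n\le T^2$ there is one part, with $m=n$ and $\log k=\Theta(\log(2+n/T))$. If
$n>T^2$, then $k>T$ and each of the $O(n/T^2)$ parts costs $O(T^2\log T)$. Both
cases give the stated work, since
$1+\log T/\log(2+n/T)=\log(n+2T)/\log(2+n/T)$.

\emph{Span.} Receiving the trajectory and forking the parts take $O(T+\log n)$.
Within a part there are at most $\lceil T/\lambda\rceil$ ticks, and every recursive
case has at least two children. So there are $O(T/\lambda)$ supersteps, tick
simulations and list copies in all, each of span $O(\log T)$.

The windows used depend only on the lengths $|R_t|$. We list them in $O(T)$ time
after pruning and build all their kernels beforehand, in parallel, with span
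$O(\log^2T)$. A part thus has span $O(T)$.

For the lower bound, the steps are revealed sequentially, and writing $n$ values
by binary forking takes span $\Omega(\log n)$.
\end{proof}

To compare with~\eqref{eq:prior}, note that $n+T\le N+\bcost$ and that
$(n+T)(1+\log T/\log(2+n/T))$ increases with $n$. So our work is at most a constant
times the work in~\eqref{eq:prior} divided by $\log(2+(N+\bcost)/T)$.

\begin{remark}[If boundary values expire]
\label{rem:expire}
Suppose an input can be read only during its own step. Copying every input as it
appears, and then running the same algorithm, adds $O(N+\bcost)$ work. By
concavity of the logarithm it adds $O(T\log(2+(N+\bcost)/T))$ span. The motion then
enters the work with no logarithmic factor.
\end{remark}

\begin{theorem}[Any dimension]
\label{thm:dim}
For fixed $d$ and every trajectory of orthoconvex regions, the final-slice problem
can be solved with $O((K+T)\log^2T)$ work and $O(T\log(2+K/T))$ span. Under the
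hypotheses of Proposition~\ref{prop:convex} the work is $O((\ell+T)^d\log^2T)$.
\end{theorem}

\begin{proof}
We claim that an active tile of side $r=2^i$ in Algorithm~\ref{alg:tiles} costs
$O(r^d\log2r)$. Each of its points climbs through $O(\log2r)$ blocks. The blocks
tested are its sub-blocks and at most one block of side $2r$, at a cost of
$O(r)+\sum_{j\le i}(r/2^j)^d\,O(2^j)$. The set $X+rQ$ is found by prefix sums along
each axis in $O(r^d)$ work. Each resulting mark costs $O(1)$ to check for
duplication and for being an input. The superstep costs $O(r^d\log2r)$, and so does
the kernel if $d\ge2$. This proves the claim.

Active tiles are eligible, and they meet the past of the final slice by
Theorem~\ref{thm:exact}. By Theorem~\ref{thm:count} those of side $r$ cost
$O(K\log2r)$ together. Sum over the $O(\log T)$ sides. Adding $O(n+T)$ for the
output and the loops, and $O(T\log^2T)$ for the product tree if $d=1$, gives the
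work.

For the span, let $g_t$ count the active tiles that lie at time $t$ or have their
base there, plus $n$ if $t=T$. Theorem~\ref{thm:count} and $n\le K$ give
$\sum_tg_t=O(K)$. All the tiles counted have side at most $2^{\nu(t)}$. Each pass
handles time $t$ in $O(\nu(t)+1)$ parallel rounds, a constant number for each level
of climbing or of a kernel's tree. A round consists of parallel loops, prefix sums
and convolutions on $2^{O(\nu(t)+1)}g_t$ items, with test-and-set choosing one
thread for each distinct point or block. So time $t$ contributes span
\[
  O\bigl((\nu(t)+1)\,(\nu(t)+1+\log(2+g_t))\bigr).
\]
Apply Lemma~\ref{lem:avg} with $\mu=2+K/T$, and use
$(\nu(t)+1)\eta_t\le(\nu(t)+1)^2+\eta_t^2$. The sum is $O(T\log\mu)$.
\end{proof}

\begin{theorem}[Feedback]
\label{thm:feedback}
For fixed $d$ and orthoconvex regions, the feedback problem can be solved with
each of the following bounds:
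\begin{enumerate}[label=(\alph*)]
\item $O((K+T)\log^{d+2}T)$ work, reading only inputs in the past of the requests;
\item $O((\Kall+T)\log^2T)$ work;
\item for $d=1$, $O((\bcost+N)\log^2T)$ work and
  $O(T\log\mu\,\log\min(\mu,T))$ span, where $\mu=2+(N+\bcost)/T$.
\end{enumerate}
\end{theorem}

\begin{proof}
The algorithms use only revealed steps, so we may analyse them on the trajectory
and requests that actually occur. Locating tiles and building kernels cost what
they did in Theorem~\ref{thm:dim}.

(a) Use the piecewise method. By Lemma~\ref{lem:pieces}, the pieces of a tile of
side $r$ satisfy $\sum|X|=O(r^d\log^d2r)$. Each is evaluated at most once, with
$|X|$ demands and $O(|X|\log2r)$ further work. Adding partial sums costs
$O(\log^d2r)$ per cell. So the tile costs $O(r^d\log^{d+1}2r)$. Every tile used is
eligible and meets the past of the requests, by Theorem~\ref{thm:exact}. Apply
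Theorem~\ref{thm:count} to that past and sum over $r$.

(b) Use the whole-tile method. Each tile used is eligible and is evaluated once,
at cost $O(r^d\log2r)$. Apply Theorem~\ref{thm:count} with $A=\dom$.

(c) Use the whole-tile method, and also evaluate every stopped tile during its own
step. These tiles are eligible, so the count in (b) still applies, with
$\Kall\le N+2\bcost$. To list them we use the cursors of~\cite{gregory}, the
intervals
\[
  C_r(t)=\{x:x+jQ\subseteq I(t-j)\text{ for }0\le j\le r\}.
\]
Since $C_{2r}(t)=\{x\in C_r(t):x+rQ\subseteq C_r(t-r)\}$, the cursors for the
powers of two dividing $t$ take $O(\nu(t)+1)$ time. A block $(J,t)$ of side $r$ is
clear exactly when $J\subseteq C_r(t)$. So the stopped tiles of each side form at
most two explicit runs.

During step $t$, an interior point at an earlier time with no stored value now lies
in a full tile, whose side is determined by that time. A full tile of side $r$ has
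its base at a time divisible by $2r$, so any full tile feeding it is larger. We can
therefore find the missing full tiles in rounds of increasing side, evaluate them
in rounds of decreasing side, and finish with the stopped tiles at time $t$.

Suppose step $t$ evaluates $m_t$ tiles, the largest of side $2^{i_t}$, with $i_t=0$
if there are none. Its span is
\[
  O\bigl((\nu(t)+1)^2+(i_t+1)(i_t+1+\log(2+m_t))\bigr),
\]
plus $O(\log n)$ at the last step, which is $O(T\log\mu)$. Put
$g_t=m_t+2^{i_t/2}$. There are $O(\Kall/2^i)$ eligible tiles of side $2^i$, each
evaluated at most once, so $\sum_tg_t=O(\mu T)$. The second term of the display is
both $O(\log^2(2+g_t))$ and $O(\log T\log(2+g_t))$. By Lemma~\ref{lem:avg} its sum
is both $O(T\log^2\mu)$ and $O(T\log T\log\mu)$.
\end{proof}

\section{Two intervals are as hard as matrix multiplication}
\label{sec:necessity}

Theorem~\ref{thm:count} needs the exterior to be thick, and this fails around an
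isolated missing cell. We show that the resulting difficulty affects every
arithmetic circuit, meaning every circuit of additions, multiplications and complex
constants. On a fixed trajectory our algorithms are such circuits, in the stencil
coefficients and the input values.

Let $\omega$ be the exponent of matrix multiplication over $\C$. We use Bini's
theorem~\cite{bini} in the following form (see~\cite[Chapters~15 and~20]{bcs}). If
$m\ge2$ and the product of $m\times m$ matrices is a limit of bilinear maps of rank
at most $R$, then $m^\omega\le R$.

\begin{theorem}[One missing cell per slice]
\label{thm:two}
Let $m\ge2$ and $T=3m^2$. There are slices $I(0),\dots,I(T)$, each equal to
$[0,4m^2+4m)$ with at most one cell removed, such that $\Kall=O(T)$ and every
arithmetic circuit for the final slice has at least
$m^\omega/2=\Omega(T^{\omega/2})$ multiplications.
\end{theorem}

\begin{proof}
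\emph{The instance.} Specialize the stencil to
$u_t(x)=u_{t-1}(x)+\gamma_tu_{t-1}(x-1)$, so that influence never moves left.
Divide time into $m$ rounds of $3m$ steps. In the first $m$ steps of a round put
$\gamma_t=0$, and in the other $2m$ leave $\gamma_t$ as a variable. For
$1\le i,j\le m$ put
\[
  t_{ij}=3m(j-1)+i,\qquad x_{ij}=4mi-j,
\]
and remove the cell $x_{ij}-1$ from slice $t_{ij}-1$. This makes the cells
$x_{ij}-2$, $x_{ij}-1$ and $x_{ij}$ inputs at time $t_{ij}$. Give the last of them
a variable value $U_{ij}$, and set all other inputs to zero. Each step has at most
five inputs, so $\Kall=O(T)$.

\emph{The outputs.} Consider $y_{il}=u_T(4mi+l)$ for $1\le i,l\le m$. It is linear
in $U$. It does not involve $U_{i'j}$ for $i'>i$, since those values enter to its
right. A value $U_{ij}$ reaches it through the cells of $[x_{ij},4mi+m]$. After time
$t_{ij}$ all these cells are interior. Indeed, later removals with the same $i$
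affect only cells to the left of $x_{ij}$, and a removal with index $i'\ne i$
affects only cells of $[4mi'-2m,4mi')$.

Let $g_j(z)$ be the product of $1+\gamma_tz$ over round $j$, and let
$H_j=g_jg_{j+1}\cdots g_m$. Let $V_{jl}(\gamma)$ be the coefficient of $z^{j+l}$ in
$H_j$. We have shown that
\begin{equation}
  \label{eq:mm}
  y_{il}=\sum_{j=1}^mU_{ij}V_{jl}(\gamma)
    +\bigl(\text{terms linear in the }U_{i'j}\text{ with }i'<i\bigr).
\end{equation}

\emph{The second matrix is unconstrained.} Fix a value $\gamma^0$ of the $2m^2$
variables with distinct entries. The map from $\gamma$ to the coefficients of
$z,\dots,z^{2m}$ in $g_1,\dots,g_m$ has invertible Jacobian at $\gamma^0$, since
for each round the determinant is, up to sign, a Vandermonde determinant. The map
from these to the same coefficients of $H_1,\dots,H_m$ is polynomial. It has a
polynomial inverse, given by $g_j\equiv H_j/H_{j+1}\pmod{z^{2m+1}}$ with
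$H_{m+1}=1$. Hence the differentials $dV_{jl}$ at $\gamma^0$ are linearly
independent forms in $\delta=\gamma-\gamma^0$.

\emph{From a circuit to a rank bound.} Take a circuit with $s$ multiplications, and
expand every gate in $U$ and $\delta$. Following Strassen~\cite{strassen}, we track
the parts of degree two. For a product gate this part is a linear combination of
the degree-two parts of its operands, plus the product of their linear parts. So
the degree-two part of every gate lies in the span of $s$ products of linear forms.
The part of such a product that is bilinear in $U$ and $\delta$ has rank at most
two. The bilinear parts of the $y_{il}$ thus form a bilinear map of rank at most
$2s$.

Restrict $\delta$ to a subspace on which the $dV_{jl}$ are coordinates. Replace
$U_{ij}$ by $\varepsilon^{-i}U_{ij}$, and multiply $y_{il}$ by $\varepsilon^i$.
None of this increases the rank. The unwanted terms of~\eqref{eq:mm} acquire
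factors $\varepsilon^{i-i'}$, so as $\varepsilon\to0$ the map tends to the matrix
product $\sum_jU_{ij}\,dV_{jl}$. Bini's theorem gives $m^\omega\le2s$.
\end{proof}

Circuits of size $(K+T)^{1+o(1)}$ for all trajectories with two intervals per slice
would therefore prove $\omega=2$.

\section{Discussion}
\label{sec:discussion}

\paragraph{The remaining logarithms.}
Take the stencil of Section~\ref{sec:necessity} on the fixed interval $[-1,T+2)$,
with $u_0(0)=1$ and every other input zero. The final slice lists the coefficients
of $\prod_{t\le T}(1+\gamma_tz)$. So any improvement to the work of
Theorem~\ref{thm:one} at $n=\Theta(T)$ would also beat the $O(T\log^2T)$ cost of
expanding a product of linear factors by the classical FFT product tree.

\paragraph{Faster convolution.}
All the bounds in Table~\ref{tab:compare} use the classical FFT. A recent
preprint~\cite{dft} gives exact complex Fourier transforms in
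$O(m\log^\theta m)$ operations for some $\theta<1$. Our saving comes from the
schedule, so the two combine. Given convolution at that cost, the proof of
Theorem~\ref{thm:one} with ticks of length one replaces the factor $\log T$ in the
work by $\log^\theta T$. We claim no span bound for that variant.

\paragraph{Feedback.}
Theorem~\ref{thm:feedback}(a) pays an extra factor $\log^dT$ because it does not
know which cells of a tile later requests will need. We do not know whether
$O((K+T)\log^2T)$ work is possible with feedback.

\end{document}
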